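\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\ga}{\gamma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip\noindent}
\begin{document}

\title{The least probable large gap of a one-dimensional gas is an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which set of a given length is least likely to be free of particles in the periodic gas with repulsion $|x|^{-\ga}$, $0<\ga<1$, and in the circular $\beta$-ensemble. At every fixed temperature we prove that it is an interval, and only an interval, provided the length exceeds a constant number of mean spacings and is below a small fixed fraction of the system. The competitors are arbitrary measurable sets. The inequality has no error term, and it persists in the thermodynamic limit. For unions of two intervals, and for finite unions at zero temperature, we show that an interval is a minimizer for every length and every convex repulsion.
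\end{abstract}

\head{Introduction}
Since Wigner and Dyson, the levels of a complicated quantum system have been pictured as a gas of repelling particles on a line. A basic test of this picture is the probability $E[J]$ that a set $J$ contains no level. Logarithmic repulsion gives the classical random matrix ensembles \cite{Dyson}. For a disordered conductor at the mobility edge, Aronov, Kravtsov and Lerner \cite{AKL,KL} proposed the repulsion $|x-y|^{-\ga}$, $0<\ga<1$. They found in the continuum approximation that $-\ln E$ grows like $s^{2-\ga}$ for an interval of length $s$.

Chen and Manning \cite{CM} examined the thermodynamic limit in this calculation. They observed that Carleman's inversion formula for the continuum equation applies to one interval only. They therefore turned to $N$ particles on a half-line in the potential $u(x)=x$, and obtained $E[(0,a)]={\rm e}^{-Na}$.

In that model no inversion is needed to find the least probable gap. Closing up the holes of $J$ preserves volume, increases the repulsion, and lowers each particle by at most $|J|$. Hence $E[J]\ge{\rm e}^{-N|J|}$ for every $J$, and an interval is extremal. In the bulk this argument fails, because closing one hole widens another. In this paper we answer the bulk question for large sets.

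We use the translation invariant form of the model. Place $N$ particles on the circle $\T=\R/N\Z$, with law
\begin{equation}
d\mu=Z^{-1}{\rm e}^{-W}dx_1\cdots dx_N,\qquad W=\sum_{1\le i<j\le N}g(x_j-x_i).
\end{equation}
Given $\beta>0$ and $0\le\ga<1$, let $g$ be the even $N$-periodic function with $g(N/2)=0$ and
\begin{equation}\label{g}
g''(x)=\sum_{n\in\Z}k(x+nN),\qquad k(x)=\frac{k_0}{|x|^{2+\ga}},\qquad
k_0=\begin{cases}\beta\ga(1+\ga),&\ga>0,\\ \beta,&\ga=0.\end{cases}
\end{equation}
For $\ga>0$ this is the periodized potential $\beta|x|^{-\ga}$. For $\ga=0$ it is $-\beta\ln|\sin(\pi x/N)|$, and $\mu$ is the circular $\beta$-ensemble. Write $E(s)$ for the gap probability of an interval of length $s$. The distance of a set from the intervals is measured by
$$\cA(J)=\min\bigl\{|J\setminus I'|/|J| : I'\ \text{an interval},\ |I'|=|J|\bigr\}.$$

\begin{theorem}
Let $0\le\ga<1$ and $\beta>0$. There are constants $s_0,c>0$, depending only on $\ga$ and $\beta$, such that for every $N$ and every measurable $J\subset\T$ whose length $s$ satisfies $s_0\le s\le N/s_0$,
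\begin{equation}\label{main}
E[J]\ \ge\ E(s)\,\exp\bigl(c\,\cA(J)^2s^{2-\ga}\bigr).
\end{equation}
In particular, up to null sets, intervals are the only minimizers of $E[J]$ among sets of length $s$. The same holds for every limit point of the gas as $N\to\infty$ and every measurable $J\subset\R$ with $s_0\le|J|<\infty$.
\end{theorem}

In two cases the restrictions on the length and on the potential can be dropped.

\begin{theorem}
Let $g$ be any even $N$-periodic function that is finite and convex on $(0,N)$, and let $J\subset\T$ have length $s\in(0,N)$.

{\rm(i)} If $J$ is a union of two intervals, then $E[J]\ge E(s)$.

{\rm(ii)} If $J$ is a finite union of open intervals, then for every configuration of distinct points avoiding an open interval of length $s$ there is one avoiding $J$ whose energy $W$ is no larger.
\end{theorem}

For $\ga=0$ the limit in Theorem 1 is the ${\rm Sine}_\beta$ process, scaled to unit density \cite{KS,Nakano}. The asymptotic formula of Valk\'o and Vir\'ag \cite{VV} for an interval therefore gives the minimum over all sets. With $\lambda=2\pi s\to\infty$ and a constant $c_\beta>0$,
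$$\min_{|J|=s}E[J]\sim c_\beta\,\lambda^{(\beta/2+2/\beta-3)/4}
\exp\Bigl(-\frac{\beta\lambda^2}{64}+\Bigl(\frac\beta8-\frac14\Bigr)\lambda\Bigr).$$
For general $\ga$ our estimates also recover the law of \cite{AKL,KL}; see Eq.~(\ref{law}).

The continuum version of the question is classical. There the cost of a gap is the torsional rigidity of a fractional Laplacian, and intervals maximize it by rearrangement \cite{AL}. This does not decide the question for the gas. The set $J$ may have structure far below the mean spacing, and $\ln E[J]-\ln E(s)$ may be smaller than the error in any asymptotic expansion. Moreover the correlation functions oscillate, so rearrangement inequalities for monotone kernels do not apply to them.

The closest exact result we know is the proof of the Donoho--Stark conjecture by Abreu and Speckbacher \cite{AS}, with its stability version by Zelent \cite{Zelent}. It says that intervals maximize the largest eigenvalue of the sine kernel, which belongs to $\ga=0$, $\beta=2$. It does not concern the gap probability, and its proof uses the Hilbert space structure of that case. Asymptotics of the sine kernel determinant on dilates of a fixed union of intervals are found in \cite{Widom,FK}. For $\ga>0$, local laws were proved in \cite{Boursier,PS}. We have not found an inequality such as Eq.~(\ref{main}) in this literature.

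Our proof starts from the gas conditioned on a single gap, and moves all its particles by a common increasing map. The resulting change in free energy is a convex functional of the map. We show that it is negative for suitable maps that split the gap into two equal parts. A fixed point argument then produces a convex combination of these maps which empties any prescribed set.

Several ingredients are known. The convexity is McCann's displacement convexity \cite{McCann}. Convexity of $W$ in the ordered positions is central in \cite{Boursier,Johnston}. The choice of the convex combination is inspired by Bang's solution of the plank problem \cite{Bang}, and Theorem 2(ii) is proved by a variant of his lemma.

\head{Gap formation probability of two intervals}
Write a configuration as an increasing sequence $(x_i)_{i\in\Z}$ with $x_{i+N}=x_i+N$. In these variables $W$ is convex. It is invariant under translations, reflections and shifts of the index. We use Pr\'ekopa's theorem \cite{Prekopa}: marginals of a log-concave function are log-concave. Applied to ${\rm e}^{-W}1\{x_0\le0,\ x_1\ge s\}$, it shows that $E(s)$ is log-concave.

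\begin{proof}[Proof of Theorem 2]
(i) Let the complement of $J$ be $[0,L_1]\cup[L_1+\ell,L_1+\ell+L_2]$, where $L_1+L_2=N-s$ and $0\le\ell\le s$. Let $Z_j(\ell)$ be the integral of ${\rm e}^{-W}$ over ordered configurations with $j$ particles in the first piece and $N-j$ in the second. By Pr\'ekopa's theorem $Z_j$ is log-concave in $\ell$. The reflection $x\mapsto L_1-x$ gives $Z_j(\ell)=Z_j(s-\ell)$. Hence $Z_j(\ell)\ge Z_j(0)$, and we sum over $j$.

(ii) Take a configuration with $y_0\le-s/2$ and $y_1\ge s/2$. Replacing $y_i$ by $(y_i-y_{1-i})/2$ does not raise $W$, so assume $y_{1-i}=-y_i$. Then there is an even function $\Psi$ on $\Z$, of quadratic growth, with $\Psi(i)-\Psi(i-1)=y_i$. Let the intervals of $J$ have centres $z_q$ and lengths $\lambda_qs$, and put $\bar z=\sum\lambda_qz_q$. Choose integers $m_q$ minimizing
$$\sum_{p<q}\lambda_p\lambda_q\Psi(m_q-m_p)-\sum_q\lambda_q(z_q-\bar z)m_q .$$
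The minimum exists, since this expression is invariant under a common shift of the $m_q$ and tends to infinity with their differences. Set $x_i=\bar z+\sum_p\lambda_py_{i-m_p}$. Comparing $m_q$ with $m_q\pm1$ gives
$$x_{m_q}\le z_q+\lambda_qy_0,\qquad x_{m_q+1}\ge z_q+\lambda_qy_1 .$$
So $x$ avoids $J$, and $W(x)\le W(y)$ by convexity.
\end{proof}

From now on $g$ is given by Eq.~(\ref{g}). The letters $c,C$ denote positive constants depending only on $\ga$ and $\beta$. On $(0,N)$ we have $g''\ge k$, and on $(0,N/2]$
\begin{equation}\label{gb}
0\le-g'(x)\le Cx^{-1-\ga},\qquad g''(x)\le Cx^{-2-\ga}.
\end{equation}

Let $0\le s<N/2$ and $I=(-s/2,s/2)$. Let $Q$ be the gas conditioned to avoid $I$, and let $\rho$ be its density. This density is even, and it is continuous and positive off $I$. Put
$$H_*(x)=\int_0^x(\rho(y)-1)\,dy .$$
We give a particle at $x$ the \emph{mass coordinate} $m=x+H_*(x)$, and write $x=X_*(m)$. The map $X_*$ has a jump of size $s$ at $m=0$. Under $Q$ the mass coordinates have density $1$ on $\T$. Denote their two-point density by $r(m,m')=1+h(m,m')$. The case $s=0$ is included; then $Q=\mu$ and $X_*(m)=m$.

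\begin{lemma}
{\rm(a)} $|H_*|\le s/2$.

{\rm(b)} For $m\notin N\Z$ and $0\le t\le N$, both $\int_m^{m+t}h(m,m')\,dm'$ and $\int_{m-t}^mh(m,m')\,dm'$ lie in $[-1,0]$.

{\rm(c)} If $s>0$, then $\rho\le-s^{-1}\ln E(2s)$.
\end{lemma}

\begin{proof}
We use the Holley--Preston theorem \cite{Preston}. Let $p,q$ be probability densities on $\R^d$ with $p(x\wedge y)q(x\vee y)\ge p(x)q(y)$, where $\wedge,\vee$ are taken coordinatewise. Then every increasing function has at least as large a mean under $q$ as under $p$; we write $p\preceq q$. For ordered configurations, convexity of $g$ gives
$$W(x\wedge y)+W(x\vee y)\le W(x)+W(y).$$

(a) List the particles in order in $(s/2,s/2+N)$. Then $Q$ is $\mu$ conditioned on $x_N\le N-s/2$, so $Q\preceq\mu$. The number of particles in $(s/2,x)$ is a decreasing function of the configuration, so its mean under $Q$ is at least $x-s/2$. Thus $H_*\ge-s/2$. Since $H_*$ is odd and periodic, (a) follows.

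(b) Put $y=X_*(m)$, and list the particles in order in $[y,y+N]$. Their density $p$ under $Q$ satisfies $p(x\wedge x')p(x\vee x')\ge p(x)p(x')$. Given a particle at $y$, the others, $z=(z_1,\dots,z_{N-1})$, have density proportional to $p(y,z)=p(z,y+N)$. Take $x_1=y$ in the inequality and integrate over $x_1'$. This gives $z\preceq(x_2,\dots,x_N)$. In the same way $(x_1,\dots,x_{N-1})\preceq z$.

So the mean number of the $z_i$ in an interval $(y,y')$ falls short of $\int_y^{y'}\rho$ by an amount in $[0,1]$. This is the first assertion. The second follows because $\int_\T h(m,m')\,dm'=-1$.

(c) Let $y$ lie outside the closure of $I$. By Theorem 2(i) and log-concavity, as $t\downarrow0$,
$$1-t\rho(y)+o(t)=\frac{E[I\cup(y,y+t)]}{E(s)}\ge\frac{E(s+t)}{E(s)}\ge\Bigl(\frac{E(2s)}{E(s)}\Bigr)^{t/s}\ge E(2s)^{t/s}.$$
Compare the terms of first order in $t$.
\end{proof}

\head{Change in the free energy under a displacement}
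A \emph{displacement} is a left-continuous map $X:\R\to\R$ with $X(m+N)=X(m)+N$ and, for some $\Lambda<\infty$,
$$X(m')-X(m)\ge(m'-m)/\Lambda\qquad(m<m').$$
Its inverse is a Lipschitz function $x+H_X(x)$. We call $1+H_X'\in[0,\Lambda]$ the density of $X$. Every periodic Lipschitz function $H$ with $1+H'\ge0$ arises in this way, and $|X(m)-m|\le\sup|H_X|$.

Let $Q_X$ be the law of the points $X(m_i)$, where the $m_i$ are the mass coordinates of a sample of $Q$. A change of variables gives the relative entropy
\begin{equation}\label{ent}
{\rm Ent}(Q_X|\mu)=-\ln E(s)+\Delta[X],\qquad \Delta[X]=G[X]-G[X_*],
\end{equation}
where
\begin{equation}
G[X]=\frac12\iint_{\T^2}r(m,m')\,g\bigl(X(m')-X(m)\bigr)\,dm\,dm'-\int_\T\ln X'(m)\,dm .
\end{equation}
Here $X'$ is the almost everywhere derivative. The double integral is finite by Lemma 1(b). The functional $\Delta$ is \emph{convex}. It is unchanged if a constant is added to $X$, or if $X(m)$ is replaced by $-X(-m)$.

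Replacing $r$ by $1$ gives the continuum energy:
\begin{equation}\label{mf}
\frac12\iint_{\T^2}g\bigl(X(m')-X(m)\bigr)\,dm\,dm'=F[H_X]+{\rm constant},
\end{equation}
where
\begin{equation}\label{F}
F[H]=\frac14\iint_{\T^2}g''(x-y)\bigl(H(x)-H(y)\bigr)^2dx\,dy
=\frac A{2N}\sum_{\xi\ne0}|\xi|^{\ga-1}|\widehat{H'}(\xi)|^2 .
\end{equation}
Here $\xi\in(2\pi/N)\Z$ and $A=\pi k_0/\bigl(\Gamma(2+\ga)\cos(\pi\ga/2)\bigr)$. Both formulae follow from
$$\xi^2\hat g(\xi)=\int_\R k(x)(1-\cos\xi x)\,dx=A|\xi|^{1+\ga}.$$
We write $F_\R$ for the same form on the line, with $k$ in place of $g''$. Thus $F_\R[H]=\frac A{4\pi}\int|\xi|^{\ga-1}|\widehat{H'}|^2d\xi$.

The next lemma bounds the error of the continuum approximation, uniformly in $N$.

\begin{lemma}
Let $s\ge0$ and $R,\Lambda\ge2$. Suppose that $X$ and $X_*$ have densities at most $\Lambda$ and differ from the identity by at most $R$. Suppose also that they agree outside a set $B\subset\T$ consisting of at most three intervals, with $|B|\le9R$. Then
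$$\Delta[X]\le F[H_X]-F[H_*]+CR\bigl(\Lambda^\ga+\ln(R\Lambda)\bigr).$$
\end{lemma}

\begin{proof}
The logarithmic term is $\int_B\ln(X_*'/X')\le|B|\ln\Lambda+\int_BX_*'\le CR\ln\Lambda$. By Eq.~(\ref{mf}) and symmetry, it remains to bound
$$\int_Bdm\int_\T w(m')\,h(m,m')\Bigl[g\bigl(X(m')-X(m)\bigr)-g\bigl(X_*(m')-X_*(m)\bigr)\Bigr]dm',$$
where $w=1-\frac121_B$. Fix $m\in B$. Put $R'=\min(R,N/2)$, and split $g=g_1+g_2$ with $g_2=\min(g,g(R'))$.

For $|x|\le N/2$ we have $g_1(x)=\int_0^{R'}|g'(t)|\,1\{|x|<t\}\,dt$. For either map, the $m'$ whose image is within $t$ of that of $m$ form an interval extending at most $\Lambda t$ on each side of $m$. By Lemma 1(b), the integral of $wh$ over this interval has modulus at most $C\min(1,\Lambda t)$. So $g_1$ contributes to the inner integral at most
$$C\int_0^Rt^{-1-\ga}\min(1,\Lambda t)\,dt\le C\bigl(\Lambda^\ga+\ln(R\Lambda)\bigr).$$

By Eq.~(\ref{gb}), the supremum of $|g_2'|$ and the total variation of $g_2'$ on $\T$ are at most $C/R$. The bracket formed with $g_2$ is therefore bounded by $C$, and its variation for $m'\in B$ is at most $C$. Off $B$ it equals $g_2(y-X(m))-g_2(y-X_*(m))$ with $y=X_*(m')$, and this also has variation at most $C$. Integration by parts and Lemma 1(b) now show that $g_2$ contributes at most $C$.
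\end{proof}

We next recall the solution of the continuum problem for one gap. Put
$$\kappa=\frac{\pi A}{4^{2-\ga}\,\Gamma(1-\ga/2)\,\Gamma(2-\ga/2)} .$$

\begin{lemma}
{\rm(a)} If $H$ is periodic and Lipschitz, and $H'=-1$ on $I$, then $F[H]\ge\kappa s^{2-\ga}$.

{\rm(b)} For every $\sigma>0$ there is $K\ge2$ with the following property. If $N/s$ is large enough, there is an odd periodic $H_0$, supported in $[-Ks,Ks]$ modulo $N$, such that $H_0'=-1$ on $I$, $0\le H_0'\le2K$ off $I$, $|H_0|\le s/2$ and $F[H_0]\le(\kappa+\sigma)s^{2-\ga}$.
\end{lemma}

\begin{proof}
Let $\theta=(1-\ga)/2$, let $\tau(x)=(s^2/4-x^2)_+^\theta$, and define $f$ on $\R$ by $\hat f=-|\xi|^{2\theta}\hat\tau/\Gamma(2-\ga)$. Getoor's formula \cite{Getoor} states that $f=-1$ on $I$. Off $I$, $f(x)$ is a positive multiple of $\int\tau(y)|x-y|^{-1-2\theta}dy$. So it is $O({\rm dist}(x,I)^{-\theta})$ near $I$ and $O(|x|^{-1-2\theta})$ at infinity. It is an even function of $x/s$ with integral zero. By Parseval's identity its primitive has energy
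$$F_\R=\frac{A}{2\Gamma(2-\ga)}\int\tau=\kappa s^{2-\ga}.$$

(a) Since $f\ge0$ off $I$,
$$\frac1N\sum_\xi|\xi|^{2\theta}|\hat\tau(\xi)|^2=-\Gamma(2-\ga)\sum_{n\in\Z}\int f(x)\tau(x+nN)\,dx\le\Gamma(2-\ga)\int\tau .$$
Expand $\int\tau=-\int\tau H'$ in Fourier series and apply the Cauchy--Schwarz inequality.

(b) By scaling take $s=1$. Off $I$, replace $f$ by the multiple of $\min(f,K)1_{[-K,K]}$ that keeps the total integral zero, and call the result $f_K$. The multiplier tends to $1$ as $K\to\infty$. The difference $u=f_K-f$ tends to zero in $L^p$ for $1\le p<2$, and $\int|x|^\theta|u|\to0$.

Hence $\int|\xi|^{-2\theta}|\hat u|^2\to0$. For $|\xi|\le1$ this follows from $|\hat u(\xi)|\le2|\xi|^\theta\int|x|^\theta|u|$. For $|\xi|>1$ it follows from the Hausdorff--Young and H\"older inequalities with $p$ close to $2$. Let $H_0(x)=\int_0^xf_K$ with $K$ large. Periodization changes its energy by
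$$-\frac12\sum_{n\ne0}\iint k(x-y+nN)H_0(x)H_0(y)\,dx\,dy=O(K^2N^{-2-\ga}),$$
which is as small as we wish.
\end{proof}

We shall also use a crude profile $H^{\rm cr}$ with a gap of length $2s$. It is odd, has slope $-1$ on $|x|<s$ and slope $1$ on $s<|x|<2s$, and vanishes elsewhere on $\T$; we assume $N\ge4s$. By Eq.~(\ref{F}), $F[H^{\rm cr}]\le Cs^{2-\ga}$. Apply the corresponding displacement to the unconditioned gas. The resulting law avoids $(-s,s)$, so its relative entropy is at least $-\ln E(2s)$. Lemma 2, with no gap and with $\Lambda=2$, $R=2s$, gives $-\ln E(2s)\le Cs^{2-\ga}$ for $s\ge2$. By Lemma 1(c),
\begin{equation}\label{rho}
\rho\le Cs^{1-\ga}.
\end{equation}

We can now exchange the unknown profile $H_*$ for any prescribed one. In doing so we recover the whole continuum cost of the gap.

\begin{lemma}
Fix $K\ge2$. Let $P\subset\T$ contain $0$ and at most two other points. Let $X_1$ be a displacement such that $H_1=H_{X_1}$ is supported within distance $Ks$ of $P$, with $|H_1|\le s$ and $|H_1'|\le2K$. For large $s$ there is a displacement $X$, equal to $X_1$ within distance $2s$ of $P$, such that $|X(m)-m|\le2s$ and
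$$\Delta[X]\le F[H_1]-\kappa s^{2-\ga}+o(s^{2-\ga}).$$
The error is uniform in $N\ge4s$, $P$ and $X_1$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Put $\epsilon=(1-\ga)^2/3$, $R_1=s^{1+\epsilon}$, $R=s^{1+2\epsilon}$ and $D(x)={\rm dist}(x,P)$.

\emph{Removing the old profile.} Let $\Phi$ be the even function on $\R$ equal to $1$ on $[0,R_1]$, to $\ln(R/x)/\ln(R/R_1)$ on $[R_1,R]$, and to $0$ beyond. Then
$$|\widehat{\Phi'}(\xi)|=\frac2{\epsilon\ln s}\Bigl|\int_{R_1}^R\frac{\sin\xi x}x\,dx\Bigr|\le\frac C{\ln s}\min\Bigl(R|\xi|,\,1,\,\frac1{R_1|\xi|}\Bigr),$$
so $F_\R[\Phi]\le CR_1^{-\ga}/\ln s$. The function $\phi=\Phi\circ D$ is a maximum of translates of $\Phi$, at most three per period. Its squared increments are bounded by the sum of theirs. Therefore $F[\phi]\le3F_\R[\Phi]=o(s^{-\ga})$.

Let $p=\lceil6/\epsilon\rceil$, $\vartheta=\frac\pi2\phi^p$, $\chi_1=\sin\vartheta$ and $\chi_2=\cos\vartheta$. The IMS localization identity reads
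\begin{align*}
\sum_j\bigl((\chi_jH_*)(x)-(\chi_jH_*)(y)\bigr)^2&=\bigl(H_*(x)-H_*(y)\bigr)^2\\
&\quad+H_*(x)H_*(y)\sum_j\bigl(\chi_j(x)-\chi_j(y)\bigr)^2 .
\end{align*}
With Lemma 1(a) it gives $F[\chi_1H_*]+F[\chi_2H_*]\le F[H_*]+Cs^2F[\phi]$. By Lemma 3(a), $F[\chi_1H_*]\ge\kappa s^{2-\ga}$.

Put $\tilde H=\chi_2H_*+H_1$. The supports of the two terms are at least $R_1/2$ apart, so their cross term in $F$ is $O(Ks^3R_1^{-1-\ga})$. Thus
\begin{equation}\label{tilde}
F[\tilde H]\le F[H_*]+F[H_1]-\kappa s^{2-\ga}+o(s^{2-\ga}).
\end{equation}

\emph{Restoring positivity.} The function $1+\tilde H'$ can be negative only on $V=\{R_1<D<R\}$. There $\sin\vartheta\ge\phi^p$ and $|\vartheta'|\le\frac\pi2p\phi^{p-1}/R_1$, so
$$1+\tilde H'\ge1-\chi_2+\chi_2'H_*\ge\tfrac12\sin\vartheta\;\phi^{p-1}\bigl(\phi-2ps^{-\epsilon}\bigr)\ge-(2ps^{-\epsilon})^{2p}\ge-s^{-10}$$
for large $s$. Each component of $V$ adjoins a unit interval on which $R_1-1\le D\le R_1$, and there $\tilde H=0$. Add $s^{-10}$ to the density on the component, and remove the same mass uniformly from that unit interval.

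This changes $\tilde H$ by a function supported in $\{R_1-1\le D\le R\}$, which together with its derivative is bounded by $s^{-8}$. We have $|\tilde H|+|\tilde H'|\le Cs$ and $\int k(x)\min(1,x^2)\,dx\le C$. So $F$ changes by $O(Rs^{-7})$. Let $X$ be the displacement defined by the corrected function.

\emph{Conclusion.} By construction $X=X_1$ within distance $2s$ of $P$, and $|X(m)-m|\le2s$. Also $H_X=H_*$ off $\{D\le R\}$. So $X=X_*$ outside at most three intervals, of total length at most $6R+3s$. By Eq.~(\ref{rho}) both densities are at most $\Lambda=Cs^{1-\ga}$ for large $s$. The error in Lemma 2 is then
$$O\bigl(s^{1+2\epsilon+\ga(1-\ga)}\ln s\bigr)=o(s^{2-\ga}),$$
because $2\epsilon<(1-\ga)^2$. Eq.~(\ref{tilde}) completes the proof.
\end{proof}

As a by-product, Lemma 4 with $H_1=0$ and the positivity of Eq.~(\ref{ent}) bound $E(s)$ from above. The profile $H_0$, applied to the unconditioned gas, bounds it from below by Lemma 2. Together these give
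\begin{equation}\label{law}
\ln E(s)=-(\kappa+o(1))\,s^{2-\ga}\qquad(s\to\infty,\ N/s\to\infty).
\end{equation}
At $\ga=0$ we find Dyson's value $\kappa=\beta\pi^2/16$.

\head{Splitting the gap}
We now show that splitting the gap into two equal parts lowers the free energy, however little mass is placed between them. Let $S_a(m)=\lceil(m-a)/N\rceil$ be the staircase with unit jumps at $a+N\Z$.

\begin{proposition}
There are $s_0,c>0$ with the following property. Let $s_0\le s\le N/s_0$, $a\le0\le b$ and $b-a\le N-s$. Then there is a displacement
$$X_{a,b}=Y_{a,b}+\frac s2(S_a+S_b)$$
such that

{\rm(i)} the difference quotients of $Y_{a,b}$ have a positive lower bound;

{\rm(ii)} $|X_{a,b}(m)-m|\le2s$ for all $m$;

{\rm(iii)} on $[-s,s]$, $Y_{a,b}$ is continuous and $|Y_{a,b}(m)-Y_{a,b}(0)|\le2|m|$;

{\rm(iv)} $\Delta[X_{a,b}]\le-c\,s^{1-\ga}\min(b-a,s)$.
\end{proposition}

\begin{proof}
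Put $d=b-a$. The constants $\delta\in(0,1)$ and $\eta\in(0,1/8)$ are chosen below, in this order.

\medskip\noindent\emph{Case 1: $d\le\eta s$.} Every error must here be proportional to $d$. We move the mass in $(a,b)$ to the middle of the gap, after widening the gap slightly to make room for it.

Apply Lemma 4 with $P=\{0\}$ and $H_1=H^{\rm cr}$. This gives a displacement $X_2$ with $\Delta[X_2]\le Cs^{2-\ga}$ and $X_2(m)=s\,{\rm sgn}(m)+m/2$ for $0<|m|\le2s$. Averaging with $-X_2(-m)$, we may assume that $X_2$ is odd away from its jumps. Let
$$U=(1-\delta d/s)X_*+(\delta d/s)X_2,\qquad s_1=s+\delta d .$$
Then $U$ is odd away from its jumps, $|U(m)-m|\le2s$, and $U$ jumps by $s_1$ at $0$. By Lemma 1(a), $0\le U(m)-s_1/2\le m$ for $0<m\le s$. By convexity,
\begin{equation}\label{U}
\Delta[U]\le C\delta\,d\,s^{1-\ga}.
\end{equation}
Define $X=X_{a,b}$ by $X=U$ off $(a,b]+N\Z$, and by
$$X(m)=U(m)-\frac{s_1}2\,{\rm sgn}(m)+\delta\Bigl(m-\frac{a+b}2\Bigr),\qquad a<m\le b,$$
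where ${\rm sgn}(0)=-1$. The jump at $0$ is replaced by jumps $s/2$ at $a$ and at $b$, and (i)--(iii) hold. For $m\in(a,b)$ we have $s/2\le|U(m)|\le s$ and $|X(m)|\le2d\le s/4$. Since $X'\ge U'$, passing from $U$ to $X$ does not increase the logarithmic term of $G$. We estimate the change in the pair term.

Pairs with both $m,m'\in(a,b)$ were at distance at most $2s$. They are now at distance at least $\delta|m-m'|$. By Lemma 1(b) and Eq.~(\ref{gb}), they contribute at most
\begin{equation}\label{inner}
d\int_0^d\bigl[g(\delta t)-g(2s)\bigr]dt\le\omega\,d\,s^{1-\ga},\qquad
\omega=C\int_0^\eta\!\int_{\delta t}^2\frac{dv\,dt}{v^{1+\ga}} .
\end{equation}
For fixed $\delta$, $\omega\to0$ as $\eta\to0$.

Next fix $m\in(a,b)$, by symmetry with $m>0$, and put $x=U(m)$, $x'=X(m)$. Its interaction with the mass outside $(a,b)$ changes by
$$T=\int_b^{N+a}r(m,m')\,\psi(U(m'))\,dm',\qquad\psi(y)=g(y-x')-g(y-x).$$
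By convexity, $\psi$ increases on $(x,N-s/2]$. It is bounded above there by
$$\bar\psi=g(s/4)-g(3s/2)\le Cs^{-\ga}.$$
Let $\nu$ be the measure $r(m,m')\,dm'$ on $(b,N+a)$. Its total mass is at most $N$. By Lemma 1(b), $\nu((b,t])\ge t-b-1$ for $b\le t\le N+a$. So its distribution function dominates that of Lebesgue measure on $(d+1,N-d-1)$. Integrating the nonnegative decreasing function $\bar\psi-\psi\circ U$ against both measures, we get
$$T\le(2d+2)\bar\psi+\int_{d+1}^{N-d-1}\psi(U(m'))\,dm' .$$

Pair $m'$ with $N-m'$. For $d+1<m'<N/2$ and $y=U(m')$, the two contribute
$$\psi(y)+\psi(N-y)=\bigl[g(y-x')+g(y+x')\bigr]-\bigl[g(y-x)+g(y+x)\bigr].$$
This is nonpositive by convexity, since $|x'|\le s/4$ and $x\ge s/2$. If $m'\le s$, then $y+x\le4s$, and it is at most $-(x^2-x'^2)k(4s)\le-cs^{-\ga}$. Hence, for large $s$,
$$T\le\bigl[C(\eta+s^{-1})-c_1\bigr]s^{1-\ga},$$
with $c_1>0$ independent of $\delta$ and $\eta$. Integrate over $m\in(a,b)$, and add Eqs.~(\ref{U}) and (\ref{inner}):
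$$\Delta[X]\le\bigl[C\delta+\omega+C(\eta+s^{-1})-c_1\bigr]d\,s^{1-\ga}.$$
Choosing $\delta$ small, then $\eta$ small, then $s_0$ large, we obtain (iv).

\medskip\noindent\emph{Case 2: $d>\eta s$.} Take $H_0$ from Lemma 3(b), with $\sigma$ to be chosen, and let $X_0$ be its displacement. It jumps by $s$ on $N\Z$, and elsewhere has slope in $[(1+2K)^{-1},1]$. Put
$$X^a(m)=a+X_0(m-a),\qquad X_1=\tfrac12(X^a+X^b).$$
Both $X^a$ and $X^b$ have continuum energy $F[H_0]$. In Eq.~(\ref{mf}), the integrand for $X_1$ is at most the average of the integrands for $X^a$ and $X^b$.

Suppose that $a-\eta s/4<m<a<m'<a+\eta s/4$. The points $a,b$ are at least $\eta s$ apart on $\T$. So the increment from $m$ to $m'$ lies in $[s,3s/2]$ for $X^a$, and in $(0,s/2]$ for $X^b$. For these pairs strict convexity gains at least $cs^{-\ga}$. Thus
$$F[H_{X_1}]\le(\kappa+\sigma-c_2\eta^2)s^{2-\ga},$$
with $c_2>0$ independent of $\sigma$ and $K$. Take $\sigma=c_2\eta^2/2$, and let $X_{a,b}$ be given by Lemma 4 with $P=\{0,a,b\}$. Then (iv) holds if $s_0$ is large. Properties (i)--(iii) hold because $X_{a,b}$ is a displacement within $2s$ of the identity and equals $X_1$ within distance $2s$ of $P$.
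\end{proof}

\head{Gap formation probability of an arbitrary set}
We now prove Theorem 1. Since the gas has density one, $|E[J]-E[J']|$ is at most the measure of the symmetric difference of $J$ and $J'$. The quantity $\cA$ is continuous in the same sense. So it is enough to treat a finite union $J$ of open intervals. We assume $s_0>28$.

\medskip\noindent\emph{Pairing the pieces.} The average over $z\in\T$ of $|J\cap(z-7s,z+7s)|$ is $14s^2/N<s/2$. Cut the circle at a point $z$ where this quantity is less than $s/2$. Subdivide $J$, up to finitely many points, into intervals $J_1<\dots<J_{2n}$ in $(z,z+N)$ whose lengths satisfy $\ell_{n+p}=\ell_p$ for $1\le p\le n$. Write
$$J_q=(t_q+L_{q-1},\,t_q+L_q),\qquad L_q=\ell_1+\dots+\ell_q .$$
Thus $t_q$ is the position of $J_q$ after all the holes are closed, and $t_1\le\dots\le t_{2n}\le t_1+N-s$.

The arc from the right end of $J_{n+p}$ through the cut to the right end of $J_p$ contains exactly half of $J$. By the choice of $z$ its length is at least $7s$. Hence
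\begin{equation}\label{sep}
t_{n+p}-t_p\le N-7s .
\end{equation}

\medskip\noindent\emph{A continuous family.} The maps $X_{a,b}$ need not depend continuously on $(a,b)$, so we interpolate. Fix $0<\zeta<1$, and let
$$\Omega=\{(a,b):\ a\le0\le b,\ b-a\le N-2s\}.$$
For $(a,b)\in\Omega$, let $\bar X_{a,b}$ and $\bar Y_{a,b}$ be the bilinear interpolations of the maps of the Proposition between the points of the grid $\zeta\Z^2$. For ${\bf m}=(m_1,\dots,m_{2n})$ with every $(m_p,m_{n+p})\in\Omega$, put
$$X_{\bf m}=\sum_{p=1}^n\frac{2\ell_p}s\,\bar X_{m_p,m_{n+p}},\qquad
Y_{\bf m}=\sum_{p=1}^n\frac{2\ell_p}s\,\bar Y_{m_p,m_{n+p}} .$$
These are convex combinations. Their difference is $\sum_q\ell_q\bar S_q$, where $\bar S_q$ is an average of staircases $S_a$ with $|a-m_q|\le\zeta$.

\medskip\noindent\emph{Matching the positions.} Define
$$m_q'=\sup\{m:\ Y_{\bf m}(m)-Y_{\bf m}(0)\le t_q-t_n\}.$$
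Only finitely many grid maps occur, so by (i) their difference quotients have a common positive lower bound. It follows that ${\bf m}'$ depends continuously on ${\bf m}$. Moreover $m_n'=0$ and $m_1'\le\dots\le m_{2n}'\le m_1'+N$.

We claim that $m_{n+p}'-m_p'\le N-2s$. Otherwise there are $u<v$ in $(m_p',m_{n+p}')$ with $v-u=N-2s$. Then by (ii),
$$t_{n+p}-t_p>Y_{\bf m}(v)-Y_{\bf m}(u)\ge X_{\bf m}(v)-X_{\bf m}(u)-s\ge N-7s,$$
contrary to Eq.~(\ref{sep}). So ${\bf m}\mapsto{\bf m}'$ maps the compact convex set $\Omega^n$ to itself. By Brouwer's theorem it has a fixed point ${\bf m}$. Put
$$X=X_{\bf m}-Y_{\bf m}(0)+t_n,$$
and set $m_{2n+1}=m_1+N$ and $t_{2n+1}=t_1+N-s$.

If $m_q+\zeta<m<m_{q+1}-\zeta$, the staircases sum to $L_q$. Therefore
$$t_q+L_q\le X(m)\le t_{q+1}+L_q ,$$
so $X(m)$ lies between two consecutive pieces of $J$. The remaining mass coordinates form a set of measure at most $4n\zeta$. Hence $Q_X$ avoids $J$ with a probability $\pi_\zeta\ge1-4n\zeta$. Relative entropy does not increase when we retain only this event and its complement, so Eq.~(\ref{ent}) gives
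\begin{equation}\label{last}
\pi_\zeta\ln\frac{\pi_\zeta}{E[J]}+(1-\pi_\zeta)\ln(1-\pi_\zeta)\le-\ln E(s)+\Delta[X].
\end{equation}

\medskip\noindent\emph{The gain.} By convexity and (iv),
$$\Delta[X]\le-cs^{1-\ga}\sum_{p=1}^n\frac{2\ell_p}s\bigl[\min(m_{n+p}-m_p,s)-2\zeta\bigr].$$
If $|m_q|<s$, then (iii) gives $|t_q-t_n|=|Y_{\bf m}(m_q)-Y_{\bf m}(0)|\le2|m_q|$. Also $m_{n+p}-m_p=|m_{n+p}|+|m_p|$. Letting $\zeta\to0$ in Eq.~(\ref{last}), we conclude that
\begin{equation}\label{gain}
\ln\frac{E[J]}{E(s)}\ge\frac c2\,s^{1-\ga}M,\qquad M=\frac1s\sum_{q=1}^{2n}\ell_q\min(|t_q-t_n|,s).
\end{equation}

It remains to compare $M$ with $\cA=\cA(J)$, which we may assume positive. Let $v=\cA s/4$. The pieces with $|t_q-t_n|\le v$ have total length $s'\ge s-sM/v$, and they lie in an interval of length at most $s'+2v$. So some interval of length $s$ meets $J$ in measure at least $s'-2v$. Thus $\cA s\le sM/v+2v$, that is, $M\ge\cA^2s/8$. With Eq.~(\ref{gain}) this proves Eq.~(\ref{main}).

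Finally, a limit point of the gas as $N\to\infty$ is a stationary point process of intensity at most one. Gap probabilities of finite unions of bounded intervals converge along the subsequence, so Eq.~(\ref{main}) holds for them in the limit. It extends to measurable sets of finite length by approximation, as before. This completes the proof of Theorem 1.\hfill$\Box$

\medskip
The threshold $s_0$ is needed because the continuum energy must dominate the correlation energy in Lemma 2. We have not estimated it, and we do not claim that it is uniform in $\beta$. Theorem 2 suggests that $E[J]\ge E(|J|)$ holds for every set and every convex repulsion. For three or more intervals at positive temperature, we have proved this only for the potentials and lengths of Theorem 1.

\end{document}
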